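# How Small Can the Drinking Sessions of Path-Following Robots Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots on fixed paths can avoid collisions and deadlocks by reserving sets of cells called drinking sessions. If a path contains up to $D$ consecutive shared cells, the rainbow-cycle sessions of Sahin and Ozay can have mean size $(D+1)/2$. We ask how small sessions can be. We assume that paths have no loops and have unshared endpoints, and that a reserved cell is kept until it has been passed. The worst-case optimal mean size is then exactly $(1+1/D)H_D-1$, where $H_D\approx\ln D$ is the harmonic number. If at most $C$ paths use each cell and any two paths meet their common cells in the same order, it is $\Theta(\min\{C,\ln D\})$. For $C\ge\ln D$ we also determine the worst-case optimal maximum size up to a constant factor. The upper bounds come from a classical reservation rule with randomly ranked cells, and need no search for cycles. The lower bounds hold for every deadlock-free choice of sessions in this model, even when two paths never share more than one cell.

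*Keywords:* Multi-robot systems; Deadlock avoidance; Drinking philosophers; Randomized algorithms.

## 1 Introduction

Robots that share a workspace seldom keep to a timetable. Even after their paths have been planned, they need a policy that prevents collisions and deadlocks at any speeds. Sahin and Ozay [1] obtain such policies from the drinking philosophers problem (DrPP) [2]. Each position on a path is assigned a set of cells, its *drinking session*, and a robot may occupy the position only while it holds those cells.

Every reserved cell is closed to the other robots, so small sessions are a stated design goal of [1]. Their construction contracts the rainbow cycles of a graph formed by the paths. A robot then reserves the shared cells ahead of it that belong to its current class. This can leave much room for improvement. On a grid of one-way streets all crossings fall into one class, and every robot reserves its whole street.

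This paper asks how many cells robots *must* reserve. We work with loop-free paths that begin and end at unshared cells, and with sessions that keep each reserved cell until it has been passed. Let $D$ bound the number of consecutive shared cells on a path, and let $C$ bound the number of paths through a cell. We show that a mean of about $\ln D$ cells always suffices. If no two paths traverse a pair of cells in opposite orders, a mean of $C$ cells suffices, however long the paths are. On the street grid this gives a mean of two.

Our main result is that the first bound is exactly optimal in the worst case, and that the smaller of the two is optimal up to a constant factor. Our sessions make all robots acquire cells in one common order, whereas other sessions can exploit cycles of requests that are not rainbow or that no execution reaches. We show that on sparse random path collections this freedom is of little use: every deadlock-free choice of sessions follows some common order, with at most six exceptions per cell.

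Section 2 reviews related work and Section 3 states the problem. Section 4 recalls the sessions of [1]. Section 5 constructs smaller sessions and a control policy for them. Section 6 gives the lower bounds, which are proved in the Appendix. Section 7 concludes.

## 2 Related Work

One way to execute paths safely is to fix the order in which robots pass each cell [3]. A delayed robot then holds up all robots scheduled after it. The policies of [1] leave the passing order open and fix the reservations instead. Their construction must detect rainbow cycles. Okumura et al. [4] call these potential cyclic deadlocks and prove that detecting one is NP-complete.

Another approach tests each move against the current state of the fleet. Deciding whether a state can be completed is NP-hard with three paths per cell, and takes linear time with two paths per cell and unshared targets [5]. When each lane segment stores at least two vehicles, following one chain of waiting vehicles gives an exact test; see [6] for a recent treatment. These results do not bound the size of reservations that are fixed in advance.

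Acquiring resources in a common order is a classical way to prevent deadlock [7]. The closest work to our construction is the Resource Upstream Neighborhood (RUN) policy for manufacturing systems [8, 9]. Given an ordering of the resources, RUN makes a job reserve each downstream resource that is ranked at least as high as all resources on the way to it. Our record sessions apply this rule to cells, and the rule is not our contribution. What we add are rankings with guaranteed session sizes, the combination with rainbow classes, and matching lower bounds. We know of no earlier bounds of this kind. The upper bounds use standard tools: records of random permutations [10], backwards analysis [11], and the algorithmic local lemma [12].

In network routing, it is known that a common order is not necessary for deadlock-freeness [13, 14]. Lower bounds for ordered policies therefore do not automatically extend to other policies. Lemma 1 provides that extension in our setting.

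## 3 Problem Definition

Robots $r_1,\dots,r_N$ follow paths $\pi_n=(\pi_n^0,\dots,\pi_n^{T_n})$ of cells. A cell is *shared* if it lies on at least two paths, and *free* otherwise. Throughout, no path repeats a cell, and every path begins and ends at a free cell. A *visit* is a pair $(n,t)$ with $\pi_n^t$ shared. A *stretch* is a maximal run of consecutive shared cells on a path.

We use three parameters.

- Every stretch has at most $D$ cells, where $D\ge2$.
- Every cell lies on at most $C$ paths, where $C\ge2$. We call $C$ the *congestion*.
- For any two paths and any common cell $v$, at most $\lambda-1$ cells come after $v$ on the first path and before $v$ on the second.

We may always take $\lambda$ to be the largest number of cells common to two paths. We may take $\lambda=1$ whenever any two paths meet their common cells in the same order. This allows crossings, merges and arbitrarily long common lanes.

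**Definition 1.** A *session system* assigns to each robot $r_n$ and index $t$ a set $S_n(t)$ of shared cells among $\pi_n^t,\dots,\pi_n^{T_n}$ such that

1. $S_n(0)=\emptyset$;
2. $\pi_n^t\in S_n(t)$ whenever $\pi_n^t$ is shared;
3. $S_n(t)\setminus\{\pi_n^t\}\subseteq S_n(t+1)$ for $t<T_n$.

Its *mean size* and *maximum size* are the mean and maximum of $|S_n(t)|$ over all visits.

**Definition 2.** The move of $r_n$ from index $t$ to $t+1$ is *enabled* if $S_n(t+1)$ is disjoint from the current sessions of the other robots. A session system is *deadlock-free* if every maximal sequence of enabled moves from the initial configuration brings all robots to their final cells.

Enabled moves keep sessions disjoint, so they cause no collisions. Since robots may be delayed arbitrarily, any sequence of enabled moves can occur under a protocol that grants uncontested requests.

**Problem 1.** Determine the smallest mean size and the smallest maximum size of a deadlock-free session system, in the worst case over path collections with given parameters.

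The answers involve two functions. With $H_m=\sum_{k=1}^m1/k$ and $x=2+\log_D C$, put

$$
h_D=\frac1D\sum_{m=1}^D H_m=\Big(1+\frac1D\Big)H_D-1,
\qquad
g(C,D)=\min\Big\{D,\ \frac{x\ln D}{\ln x}\Big\}.
$$

Thus $h_D=\ln D+O(1)$, and $g(C,D)=\Theta(\ln D)$ when $C$ is bounded by a fixed power of $D$.

## 4 Rainbow-Cycle Sessions

We recall the two constructions of [1]. The *naive* session of a visit is the remainder of its stretch, including the current cell.

The *Path-Graph* has an edge of color $n$ from $\pi_n^t$ to $\pi_n^{t+1}$ for all $n$ and $t$. A *rainbow cycle* is a closed walk whose edges have distinct colors. Contracting rainbow cycles and deleting loops, until no rainbow cycle remains, partitions the cells into *rainbow classes*. The *rainbow session* of a visit is the part of its naive session that lies in the current class.

Naive sessions satisfy Definition 1. So do rainbow sessions, once they are cut off where the path first leaves the class.

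**Example 1.** Let $D$ be even, and send one robot along each row and each column of a $D\times D$ grid, with free endpoints outside it. Number the rows from south to north and the columns from west to east. Odd rows run east and even rows west. Even columns run north and odd columns south. Here $C=2$ and $\lambda=1$.

The unit square with lower-left cell $(i,j)$ is a rainbow cycle whenever $i\equiv j\pmod 2$. The squares with odd $i,j$ cover the grid, and those with even $i,j$ connect them. Hence all shared cells form one class, and both constructions have mean size $(D+1)/2$.

## 5 Drinking Sessions from Ranked Cells

We first define sessions for an arbitrary ranking and show how to execute them. We then choose the ranking.

### 5.1 Record Sessions

A *ranking* is a linear order on the shared cells. For indices $t\le j$ in one stretch, $\pi_n^j$ is a *record from $t$* if it outranks all of $\pi_n^t,\dots,\pi_n^{j-1}$.

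Fix an equivalence relation $\sim$ on the cells whose quotient Path-Graph, with loops deleted, has no rainbow cycle. The relation with a single class qualifies and needs no computation. The rainbow classes also qualify. A *segment* is a maximal run of consecutive equivalent cells within a stretch.

The *record session* of a visit is

$$
R_n(t)=\{\pi_n^j:\ \pi_n^j\text{ is a record from }t\text{ and lies in the segment of }\pi_n^t\}.
$$

At free cells we set $R_n(t)=\emptyset$. A record from $t$ other than $\pi_n^t$ is also a record from $t+1$, so Definition 1 holds.

**Example 2.** Suppose that a segment has ranks $3,1,2,5,4$, where larger numbers are higher. Its successive sessions are $\{3,5\}$, $\{1,2,5\}$, $\{2,5\}$, $\{5\}$ and $\{4\}$.

**Remark 1.** When $\sim$ is given by the rainbow classes, each record session is contained in the corresponding rainbow session. Every move enabled by the sessions of [1] is then enabled by ours.

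### 5.2 Control Strategy

Give each shared cell a lock. We require that at most one robot holds a lock at a time, and that every request is granted provided that every holder eventually releases the lock. One copy of a DrPP algorithm [2, 15] per cell achieves this, with the visitors of the cell as philosophers. Only robots that share a cell exchange messages.

**Algorithm 1** (control policy for $r_n$). For $t=0,\dots,T_n-1$:

1. Acquire the locks of $R_n(t+1)\setminus R_n(t)$ one at a time, from highest to lowest rank. Choose *STOP* while waiting.
2. Choose *GO* until $\pi_n^{t+1}$ is reached.
3. Release the lock of $\pi_n^t$ if that cell is shared.

As in [1], a robot that keeps choosing *GO* eventually reaches its next cell.

**Theorem 1.** *For every ranking, record sessions are deadlock-free. Under Algorithm 1, all robots reach their final cells without collisions.*

**Proof.** A robot holds the lock of each shared cell that it occupies or is entering, so there are no collisions.

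Suppose that some robots never finish, either in Definition 2 or under Algorithm 1. Each of them ends up waiting forever for a cell held by another of them. After renumbering, there are distinct robots $r_1,\dots,r_k$ such that $r_i$ holds $w_{i-1}$ and waits for $w_i$, with indices modulo $k$. If $r_i$ is at index $t$, then $w_i\in R_i(t+1)\setminus R_i(t)$. There are three cases.

(a) The cell $w_{i-1}$ was acquired for the pending move. Then $w_{i-1}\sim w_i$, and $w_{i-1}$ outranks $w_i$ by step 1.

(b) We have $w_{i-1}\in R_i(t)$, and the segment continues past $t$. Then $w_i$ is a record from $t+1$ but not from $t$. It is therefore below $\pi_i^t$, which is the lowest cell of $R_i(t)$. Again $w_{i-1}\sim w_i$ and $w_{i-1}$ outranks $w_i$.

(c) We have $w_{i-1}\in R_i(t)$, and the segment ends at $t$. Then $w_{i-1}=\pi_i^t\not\sim\pi_i^{t+1}\sim w_i$. The quotient has an edge of color $i$ from the class of $w_{i-1}$ to that of $w_i$.

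If (c) never occurs, the ranks decrease strictly around the cycle. Otherwise the edges from (c) form a rainbow cycle in the quotient. Both are impossible. $\square$

The ranking orders the requests of each robot. The order in which different robots pass a cell is still decided at run time.

### 5.3 Choosing the Ranking

We use two random rankings. The *uniform ranking* is a uniformly random order of the shared cells. The *owner ranking* is built as follows.

1. Order the robots uniformly at random. The *owner* of a shared cell is the last of its visitors in this order.
2. Independently call each shared cell *major* with probability $1/\lambda$, and *minor* otherwise.
3. Rank the major cells by owner, with earlier owners higher. Among cells with the same owner, those earlier on the owner's path are higher.
4. Place the minor cells below all major cells, in uniformly random order.

**Theorem 2.** *For every path collection as in Section 3, record sessions satisfy the following bounds.*

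1. *Under the uniform ranking, the expected mean size is at most $h_D$.*
2. *Under the owner ranking, every session has expected size at most $(2-1/\lambda)C+\ln\lambda$. For $\lambda=1$ this is $C$.*
3. *Some ranking gives maximum size at most $7g(C,D)$. One can be found in expected polynomial time.*

**Proof.** Shortening segments only removes cells from sessions, so we may assume that $\sim$ has one class. In a uniformly random order, the events that the $k$th entry is a record from the first position are independent and have probabilities $1/k$ [10].

(1) A session with $m$ cells left in its stretch has expected size $H_m$. The expected mean over a stretch of length $m\le D$ is therefore $h_m\le h_D$.

(2) Fix a visit of $r_n$, and let $v_1,\dots,v_m$ be the remainder of its stretch. A minor cell $v_k$ is a record only if $v_1,\dots,v_k$ are all minor and $v_k$ is the highest of them. The expected number of minor records is thus at most

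$$
\sum_{k\ge1}\frac{(1-1/\lambda)^k}{k}=\ln\lambda .
$$

Call a major cell $v_k$ a *leader* if its owner comes strictly before the owners of all major cells among $v_1,\dots,v_{k-1}$. Fix the set of major cells. Let $Q_i$ be the set of the first $i$ robots. Let $w_i$ be the first major cell among $v_1,\dots,v_m$ whose visitors all lie in $Q_i$, if there is one. A leader owned by the $i$th robot must be $w_i$.

The cell $w_i$ depends only on $Q_i$. It exists only if $r_n\in Q_i$, which has probability $i/N$. Given $Q_i$, the $i$th robot is uniform in $Q_i$, so it visits $w_i$ with probability at most $C/i$. The expected number of leaders is therefore at most

$$
\sum_{i=1}^N\frac iN\cdot\frac Ci=C .
$$

Now let $v_k$ be a major record that is not a leader. No earlier major cell has an earlier owner, and at least one has the same owner. The first such cell $v_j$ is a leader. Since $v_k$ outranks $v_j$, it precedes $v_j$ on the owner's path, although it follows $v_j$ on $\pi_n$.

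Given the robot order and $j$, there are at most $\lambda-1$ candidates for $v_k$. Whether $v_j$ is a leader depends only on which of $v_1,\dots,v_j$ are major. Each candidate is thus still major with conditional probability $1/\lambda$. These records contribute at most $C(\lambda-1)/\lambda$ in expectation. Adding the three contributions proves (2).

(3) Rank the cells by independent uniform labels in $[0,1]$, and put $s=\lceil 7x\ln D/\ln x\rceil$. We have $eH_D\le7\ln D$, $\ln x\le\sqrt x$ and $x\ln D=\ln(CD^2)$. Hence a given session has at least $s$ cells with probability at most

$$
\frac{H_D^s}{s!}\le\Big(\frac{eH_D}{s}\Big)^s\le x^{-s/2}\le(CD^2)^{-7/2}.
$$

This event depends only on the labels of one stretch. It shares labels with fewer than $CD^2$ of the events of other visits.

The theorem of Moser and Tardos [12] concerns events determined by independent variables. If each has probability at most $p$ and shares variables with at most $d\ge1$ others, and $ep(d+1)\le1$, then resampling finds an assignment avoiding them all. The expected number of resamplings is at most the number of events. The condition holds with $d=CD^2-1$, so all sessions can be given at most $\min\{D,s-1\}\le7g(C,D)$ cells. $\square$

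**Example 3.** Take $D=100$ in Example 1. The rainbow sessions have mean size $50.5$. The expected mean size is below $4.3$ under the uniform ranking, and at most $2$ under the owner ranking.

**Remark 2.** Highly ranked cells appear in many sessions, but conflicts remain few. Suppose that each path has a single stretch, of length $D$, and select an independent uniform position in each. Under the uniform ranking, a cell common to two paths lies in both selected sessions with probability at most

$$
\frac1{D^2}\sum_{a,b=1}^D\frac1{\max\{a,b\}}<\frac2D .
$$

Each selected session therefore meets fewer than $2(C-1)$ others in expectation. For the rainbow sessions of Example 1, the corresponding average grows linearly with $D$.

## 6 Optimality Results

We now compare record sessions with all other session systems. These may be chosen with full knowledge of the paths and unlimited computation.

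**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $C,D\ge2$, each statement below holds for some collection in which stretches have at most $D$ cells and any two paths share at most one cell.*

1. *For a prescribed $\varepsilon>0$, every deadlock-free session system has mean size at least $h_D-\varepsilon$. Here the congestion may depend on $D$ and $\varepsilon$.*
2. *The congestion is at most $C$, and every deadlock-free session system has mean size at least $c\min\{C,\ln D\}$.*
3. *Provided that $C\ge\ln D$, the congestion is at most $C$ and every deadlock-free session system has maximum size at least $c\,g(C,D)$.*

The proof is in the Appendix. Together, Theorems 1–3 give the following answers to Problem 1.

| Collections with stretches of at most $D$ cells | Measure | Worst-case optimum |
|---|---|---|
| All | mean size | exactly $h_D$, as a supremum |
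| Congestion at most $C$, and $\lambda=1$ | mean size | $\Theta(\min\{C,\ln D\})$ |
| Congestion at most $C$, where $C\ge\ln D$ | maximum size | $\Theta(g(C,D))$ |

By Example 1, the worst case for rainbow sessions is $\Theta(D)$ in every row.

**Remark 3.** In the collections of Theorem 3, no two robots can meet head-on. The reservations are forced entirely by long cycles of waiting robots.

## 7 Conclusions

For loop-free paths with free endpoints, we determined how small deadlock-free drinking sessions can be in the three settings of Section 6. A uniformly random ranking attains the exact worst-case mean. Ranking cells by random owners removes the dependence on path length when congestion and opposing overlaps are bounded.

Our bounds do not determine the maximum size when $C$ is much smaller than $\ln D$, or the mean size when $C$ is bounded and $\lambda$ is large. The lower bounds use random collections that need not be planar. They do not cover policies that cancel reservations, reserve a cell against only some of its visitors, or choose sessions from the current state. We also make no claim about makespan or flowtime. Relating these to session size is a natural next step.

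## Appendix – Proof of Theorem 3

We first show that, on a sparse collection, every deadlock-free system nearly follows a ranking. We then construct sparse collections on which every ranking has many records.

### A.1 Extracting a ranking

Fix a session system and a visit $(n,j)$ to a cell $v$. By Definition 1, there is a unique *claim index* $a<j$ such that $v\in S_n(t)$ exactly when $a<t\le j$. If $\pi_n^a$ is shared, the visit defines an *arc* with *tail* $\pi_n^a$, *head* $v$ and robot $r_n$. The robot stands on the tail when it asks for the head.

Given a ranking, call a visit *irregular* if it has an arc whose tail is ranked below its head. Otherwise call it *regular*. Then

$$
\text{if $(n,j)$ is regular and $\pi_n^j$ is a record from $t$, then }\pi_n^j\in S_n(t). \tag{1}
$$

Indeed, if $t\le a<j$, then $\pi_n^a$ is shared and is ranked below $\pi_n^j$.

The *incidence graph* is the bipartite graph joining each robot to the shared cells on its path. A *repeat* of a set $Z$ of cells is a visit to $Z$ that is preceded, on the same path, by another visit to $Z$.

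**Lemma 1.** *Fix $C,D$ and $\delta\in(0,1)$. Let $M$ be sufficiently large, and put $\gamma=\lceil(\ln M)^{1/3}\rceil$. Consider a collection with congestion at most $C$, at most $M$ shared cells, and at most $D$ shared cells per path. Suppose that*

- *(G) the incidence graph has no cycle of length at most $4\gamma^2+2$;*
- *(S) every nonempty set $Z$ of at most $\delta M$ shared cells has fewer than $2|Z|$ repeats.*

*Then every deadlock-free session system has a ranking under which each cell has at most six irregular visits.*

**Proof.** Assign ranks from the top down. At each step, choose an unranked cell that is the head of at most six arcs with unranked tails. If this ranks every cell, we are done.

Otherwise there is a nonempty set $U$ in which every cell is the head of at least seven arcs with tails in $U$. Arcs with the same head have different robots. Let $\mathcal A$ be the set of arcs with both ends in $U$, so that $|\mathcal A|\le CM$. We use these arcs to reach a deadlock.

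*Step 1: chains.* A *chain* is a sequence of arcs in which the tail of each arc is the head of the next, and consecutive arcs have different robots. Two arcs *clash* if their robots are at distance at most $2$ in the incidence graph. They are *near* if this distance is at most $2\gamma+2$. An arc clashes with at most $\Delta=CD^2$ arcs and is near at most $\Lambda=D(CD)^{\gamma+1}$ arcs.

We have the following fact:

$$
\text{arcs $k$ steps apart in a chain do not clash if }2\le k\le2\gamma^2. \tag{2}
$$

The chain gives a non-backtracking walk of length $2k\ge4$ between the two robots. A clash would give another such walk of length at most $2$. Their union would contain a cycle of length at most $2k+2$, contrary to (G).

*Step 2: trees.* Put $\ell=\lfloor\log_2(\delta M/3)\rfloor$. For each $f\in\mathcal A$ we build a complete binary tree $T_f$ of depth $\ell$, labelled by arcs of $\mathcal A$. Its root is $f$, its branches are chains, and the arcs on each level have distinct tails.

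Suppose that a level has been built. Each of its arcs has at least six possible successors in a chain. Different arcs on the level have disjoint sets of successors, since their tails differ.

Let $Y$ be a nonempty set of arcs on the level, and suppose that their successors have fewer than $2|Y|$ distinct tails. These tails and the tails of $Y$ form a set $Z$ with $|Z|<3|Y|\le\delta M$. The visit defining each successor is a repeat of $Z$. This gives at least $6|Y|>2|Z|$ repeats, contrary to (S). By Hall's theorem, we can therefore give every arc on the level two children, with all their tails distinct.

Each tree has $2^\ell>\delta M/6$ distinct leaves. They form at least a fraction $\rho=\delta/(6C)$ of $\mathcal A$.

*Step 3: closing a chain.* Choose a constant $K\ge3$ with $K^2(1-\rho)^{K-2}\le1/2$. Sample $f_1,\dots,f_K$ independently and uniformly from $\mathcal A$. For $i\ne j$, write $i\to j$ if $f_j$ is a leaf of $T_{f_i}$. In that case let $X_{ij}^\tau$ be the arc at level $\tau$ on the branch from $f_i$ to $f_j$.

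With probability at least $1/2$, every index has at least two out-neighbors. This digraph then has a cycle of length at least three: the last vertex of a longest path has two out-neighbors on that path. Concatenating the corresponding branches gives a closed chain.

*Step 4: excluding clashes.* Consider the following events, whenever the arcs in them are defined.

- (E1) $X_{ij}^\sigma$ is near $X_{ij}^\tau$, where $\tau-\sigma\ge\gamma^2$.
- (E2) $X_{pq}^\sigma$ clashes with $X_{ij}^\tau$, where $j\notin\{p,q\}$ and $\tau>\gamma$.
- (E3) $X_{pq}^\sigma$ is near $f_i$, where $i\notin\{p,q\}$.

Fix the indices and levels. Given $f_i$, at most $2^\sigma\Lambda2^{\ell-\tau}$ leaves cause (E1). Since $|\mathcal A|\ge2^\ell$, its probability is at most $\Lambda2^{-\gamma^2}$.

For (E2), reveal $f_j$ last. At most $\Delta2^{\ell-\tau}$ leaves cause the event, so its probability is at most $\Delta2^{-\gamma}$. For (E3), reveal $f_i$ last. Its probability is at most $\Lambda/|\mathcal A|$.

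Each of these bounds is $o((\ln M)^{-2})$, and there are $O(K^4\ell^2)=O((\ln M)^2)$ events. For large $M$ we can thus fix a sample that yields a closed chain and avoids all of them.

We claim that arcs in nonconsecutive positions of this closed chain do not clash. Each position has the form $X_{ij}^\tau$, where $i\to j$ is an edge of the cycle and $1\le\tau\le\ell$. For two positions on one branch, the claim follows from (2) and the absence of (E1).

Suppose that nonconsecutive positions $X_{pq}^\sigma$ and $X_{ij}^\tau$ on different branches clash. The cycle has length at least three, so we can name the branches so that $j\notin\{p,q\}$. Also $i\ne p$. Since (E2) does not occur, $\tau\le\gamma$, and hence $f_i$ is near $X_{pq}^\sigma$. Since (E3) does not occur, $i=q$, so $f_i=X_{pq}^\ell$. Since (E1) does not occur, $\ell-\sigma<\gamma^2$. The two positions are thus $\ell-\sigma+\tau\le2\gamma^2$ steps apart, contrary to (2).

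*Step 5: reaching the deadlock.* By the claim, the robots of the closed chain are distinct, and nonconsecutive ones have disjoint paths. By (G), consecutive ones share only the cell that links their arcs. Every cell common to two of these paths is therefore the head of one of the two corresponding arcs.

Leave all other robots at their initial cells. Advance the robots of the chain, one at a time, to the claim indices of their arcs. Up to that index, a robot's sessions do not contain the head of its arc. Hence all these moves are enabled.

Each robot of the chain now stands on the tail of its arc. Its next session contains the head, which is occupied by the preceding robot. None of them can ever move again, contradicting deadlock-freeness. $\square$

### A.2 Random collections

Fix integers $D\ge2$ and $\mu\ge\ln D+2$. Let $M$ tend to infinity through values with the divisibility needed below. Give each of $N=\mu M/D$ *drawn* robots a sequence of $D$ cells, chosen independently and uniformly from $M$ cells. Then modify the collection as follows.

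1. Delete every robot that lies on a cycle of length at most $4\gamma^2+2$ in the incidence multigraph. A repeated cell counts as a cycle of length two.
2. Delete every robot that uses a cell drawn more than $6\mu$ times.
3. For each cell left with exactly one visitor, add a robot that visits only that cell.
4. Give every robot new free initial and final cells.

The result has congestion at most $6\mu$ and at most $(\mu+1)M$ visits. Each surviving drawn robot has one stretch, of length $D$. Condition (G) holds, so two paths share at most one cell.

**Lemma 2.** *With probability at least $0.9$ for large $M$, at most $M/D^2$ robots are deleted and (S) holds with $\delta=e^{-\mu-1}/(2D^2)$.*

**Proof.** The expected number of cycles of length $2k$ is at most $N^kD^{2k}M^{-k}=(\mu D)^k$. Step 1 thus deletes $M^{o(1)}$ robots in expectation. The expected number deleted in step 2 is at most

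$$
\mu M\binom{\mu M}{6\mu}M^{-6\mu}\le\mu M(e/6)^{6\mu}\le\mu e^{-4\mu}M\le\frac{0.02M}{D^2}.
$$

By Markov's inequality, the first assertion fails with probability at most $0.02+o(1)$.

The modifications create no repeats, so it suffices to prove (S) for the drawn sequences. Fix $Z$ of size $z\le\delta M$, and put $y=Dz/M<1$. The number $W$ of repeats in one sequence satisfies

$$
\mathbb E\,y^{-W}\le1+\sum_{k\ge2}\frac{y^k}{k!}\,y^{-(k-1)}\le e^y .
$$

The probability of at least $2z$ repeats in total is thus at most $e^{yN}y^{2z}=e^{\mu z}y^{2z}$. There are at most $(eM/z)^z$ sets of size $z$. Hence (S) fails with probability at most

$$
\sum_{1\le z\le\delta M}\Big(\frac{e^{\mu+1}D^2z}{M}\Big)^z .
$$

Each term is at most $2^{-z}$ and tends to zero for fixed $z$, so the sum tends to zero. $\square$

Whenever Lemma 1 supplies a ranking, we extend it to all $M$ cells by placing unused cells at the bottom. We will use the Chernoff bound $\Pr[X<(1-\eta)m]\le e^{-\eta^2m/2}$, valid for $0<\eta<1$ and binomial $X$ with mean at least $m$.

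**Lemma 3.** *Let $F$ consist of a fraction $p>0$ of the $D!$ relative orders of $D$ positions. Let $0<\eta\le1/2$ and $q=\lceil D^2/\eta\rceil$, and suppose that $\mu\ge32D\ln q/(\eta^2p)$. With probability tending to one, under every ranking at least $(1-\eta)pN$ drawn sequences consist of distinct cells whose relative order lies in $F$.*

**Proof.** A ranking splits the cells into $q$ equal consecutive blocks. There are at most $q^M$ such ordered partitions.

Fix one of them. A drawn sequence uses $D$ different blocks with probability at least $1-\eta/2$, and its relative order is then uniform. The number of sequences that use different blocks and have order in $F$ is therefore binomial with mean at least $(1-\eta/2)pN$. It is below $(1-\eta)pN$ with probability at most $e^{-\eta^2pN/16}\le q^{-2M}$. A union bound completes the proof. $\square$

In each part below, we fix a collection that satisfies Lemma 2 and the stated properties of probability $1-o(1)$. We then take an arbitrary deadlock-free session system and its ranking from Lemma 1. At most $7M$ drawn robots are deleted or have an irregular visit. By (1), the sessions of every other drawn robot contain all its records.

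### A.3 Proof of part 1

Apply Lemma 3 to each of the $D!$ relative orders separately, with $\mu$ sufficiently large. For one sequence, the number of records summed over all starting positions is at most $D^2$. Its average over all relative orders is $Dh_D$. The mean session size is therefore at least

$$
\frac{(1-\eta)NDh_D-7MD^2}{(\mu+1)M}=\frac{(1-\eta)\mu h_D-7D^2}{\mu+1}.
$$

This exceeds $h_D-\varepsilon$ when $\eta$ is small and $\mu$ is large.

### A.4 Proof of part 2

First let $D=2^d$ with $d\ge3$, and take $\mu=\lceil128\ln(eD)\rceil$. For $\alpha=2^{-i}$ with $3\le i\le d$, cut every drawn sequence into windows of length $w=1/(4\alpha)$. There are $4\alpha\mu M$ windows.

Fix disjoint sets $A,B$ of $\alpha M$ cells each. Call a window *good* if its first entry from $A\cup B$ lies in its second half and belongs to $B$. Windows are good independently, each with probability at least

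$$
\frac w2\,\alpha\,(1-2\alpha w)=\frac1{16}.
$$

The probability of fewer than $\alpha\mu M/8$ good windows is thus at most $e^{-\alpha\mu M/32}\le(eD)^{-4\alpha M}$. There are at most $(e/\alpha)^{2\alpha M}\le(eD)^{2\alpha M}$ pairs $(A,B)$. With probability tending to one, every choice of $\alpha,A,B$ therefore has at least $\alpha\mu M/8$ good windows.

Now let $A$ be the highest $\alpha M$ cells of the ranking, and let $B$ be the next $\alpha M$. Deleted robots account for at most $M/D\le\alpha M$ windows. In at most $6\alpha M$ other good windows, the first visit to $B$ is irregular. Since $\mu\ge112$, at least $\alpha\mu M/16$ good windows remain.

In each remaining window, the first cell of $B$ is a record from every position in the first half. By (1), it belongs to all $1/(8\alpha)$ of those sessions. Cells of $B$ thus contribute at least $\mu M/128$ to the total session size.

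The sets $B$ for different values of $\alpha$ are disjoint, and there are at most $2\mu M$ visits. The mean size is therefore at least $(d-2)/256$.

For general $C,D$, use the largest $d\ge3$ with $2^d\le D$ and $6\lceil128\ln(e2^d)\rceil\le C$. Maximality gives $\min\{C,\ln D\}=O(d)$, as required. If no such $d$ exists, then $\min\{C,\ln D\}$ is bounded by an absolute constant. Two paths crossing once then suffice, since every session at a visit is nonempty.

### A.5 Proof of part 3

Let $b$ be an integer with $2\le b\le D$, and put $m=\lfloor\log_bD\rfloor$. Consider the disjoint intervals of positions

$$
\big(ab^j,\ (a+1)b^j\big],\qquad 0\le j<m,\quad 1\le a<b .
$$

In a uniformly random order, such an interval contains a record from the first position with probability $1/(a+1)$. These events are independent, because the record indicators are. Let $F$ be the set of orders in which all of them occur. Its fraction is $p=(b!)^{-m}\ge D^{-b}$.

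Apply Lemma 3 with $\eta=1/2$ and $\mu=\lceil128D^{b+1}\ln(2D^2)\rceil$. At least $pN/2>7M$ drawn robots have their order in $F$. One of them survives and has no irregular visit. The session at its first shared cell has size at least

$$
m(b-1)\ge\frac{b\ln D}{4\ln b}. \tag{3}
$$

The congestion is at most $6\mu\le774D^{b+1}\ln(2D^2)\le D^{b+12}$.

Recall that $x=2+\log_DC$. If $x\ge16$, choose $b=\min\{D,\lfloor x\rfloor-14\}$, so that $D^{b+12}\le C$. When $b=D$, the bound (3) is $D/4$. Otherwise $x/16\le b\le x$, and (3) is at least $x\ln D/(64\ln x)$. In both cases the maximum size is at least $g(C,D)/64$.

If $x<16$, then $g(C,D)\le6\ln D$. Since $C\ge\ln D$, part 2 gives mean size, and hence maximum size, $\Omega(\ln D)$. This completes the proof. $\square$
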